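# Exact minimax rates for a generalized regression function under Prentice surrogacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate in a semi-metric space and a $q$-dimensional surrogate are observed on $N$ units, and a bounded true response on $n$ of them. We assume polynomial small ball probabilities, a joint density of covariate and surrogate that is bounded above and below, and Prentice's condition that the conditional mean of the response is a link function of the surrogate alone. For Hölder regression and link functions with known exponents at most one, we determine the minimax prediction error and the minimax pointwise error up to constants, for all $n\le N$. The prediction rate has five possible regimes and is attained using a multiscale spectral estimator. When the exponent of the link is below $q/2$, it can be smaller than the pointwise and uniform errors by a power of $n$.

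**Keywords:** *surrogate response; validation data; functional variable; minimax lower bound; spectral estimator; semi-metric space.*

**2010 MSC:** 62G08, 62C20

## 1. Introduction

A response $Y$ is often much more expensive to record than the covariate $X$ from which it is to be predicted. A classical remedy is to record a surrogate $\tilde Y$ on all $N$ units and to measure $Y$ only on a validation sample of size $n$; see Pepe (1992) [1]. The object of interest here is the generalized regression function
$$m(x)=\mathbb E[\varphi(Y)\mid X=x],$$
where $\varphi$ is known and $X$ takes values in a semi-metric space $(\mathcal F,d)$.

Boumahdi, Ouassou and Rachdi (2023) [2], following Ferraty et al. (2010) [3], impute the missing responses by kernel smoothing. They state a uniform convergence rate and report a gain in prediction in simulations. If $m$ is $\beta$-Hölder and balls of radius $h$ have probability of order $h^p$, their bound is never smaller in order than $n^{-\beta/(2\beta+p)}$, the rate of the validation sample alone. We ask how far this can be improved, and whether a uniform rate can account for the gain in prediction.

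Our model is suggested by hypothesis (H2) of [2]. On convex sets, that hypothesis amounts to the mean form of the criterion of Prentice (1989) [4] (see Remark 1):
$$\mathbb E[\varphi(Y)\mid X,\tilde Y]=g(\tilde Y).\tag{1}$$
Suppose also that $\varphi$ is bounded, that $\tilde Y\in[0,1]^q$, that the design density is bounded above and below, and that the link $g$ is $\gamma$-Hölder, with $\beta,\gamma\le1$. Put
$$D=p/\beta,\qquad Q=q/\gamma .$$
We prove that the minimax root mean squared error is of exact order
$$\varepsilon_{\rm pred}=\min\Big\{n^{-\frac1{2+D}},\ \max\big\{n^{-\frac12},\ N^{-\frac1{2+D}},\ n^{-\frac14}N^{-\frac1{2Q}},\ N^{-\frac2{D+Q}}\big\}\Big\}\tag{2}$$
for prediction, and of exact order
$$\varepsilon_{\rm pt}=\min\Big\{n^{-\frac1{2+D}},\ \max\big\{n^{-\frac12},\ N^{-\frac1{2+D}},\ (nN)^{-\frac1{2+D+Q}}\big\}\Big\}\tag{3}$$
at any fixed point. In ordinary Hölder regression the two rates coincide. Here they can differ by a power of $n$ whenever $Q>2$.

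The closest earlier results concern two-step imputation. Yamane et al. (2021) [5] work under (1) and bound the prediction error by the complexities of the two regression steps. Xia and Wainwright (2024) [6] bound it by the complete-data error plus a smoothed imputation error. Su, Zhou and Huang (2026) [7] find the minimax rate, up to logarithms, when $\mathbb E[Y\mid X,\tilde Y]$ is jointly Hölder and the design density is unrestricted. In their class, imputation or supervised regression is optimal. In ours, adding the error of estimating the link to the complete-data error would give $n^{-1/(2+Q)}+N^{-1/(2+D)}$. The rate (2) is polynomially smaller than the first of these terms whenever that term dominates by a power. To our knowledge, neither (2) nor (3) has appeared before.

Several ingredients come from elsewhere. Weighting validation responses by the conditional law of the covariate given the surrogate is the surrogate score idea of Athey et al. (2019) [8]. Kakade and Foster (2007) [9] reduce dimension through the canonical correlations of unlabeled pairs. The sample size needed to learn the column space of a wide matrix is studied in [10, 11], and directional truncation is used in [12]. Lower bounds that perturb two functions with common hidden signs are due to Robins et al. (2009) [13]. Kennedy et al. (2024) [14] localize them and obtain a pointwise rate with a structure similar to (3).

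Section 2 constructs the estimators, and Section 3 states the assumptions and results. Section 4 evaluates the rates on examples. Section 5 contains the proofs.

## 2. Estimation procedure

Let $(X_i,\tilde Y_i,Y_i)$, $1\le i\le N$, be i.i.d., and write $Z=\varphi(Y)$. We observe all the pairs $(X_i,\tilde Y_i)$, and $Y_i$ for $i\le n$. Throughout, $\varphi$ maps $\mathbb R$ into $[-1,1]$ and takes both values $\pm1$.

Fix a target accuracy $\varepsilon\in(0,1]$. Let $F_1,\dots,F_M$ be the Voronoi cells of a maximal $\varepsilon^{1/\beta}$-separated subset of $\mathcal F$, and put
$$e(x)=\sqrt M\,\big(\mathbf 1_{F_a}(x)\big)_{a\le M},\qquad v=\mathbb E[Ze(X)],\qquad \hat\omega=\frac1N\sum_{i\le N}e(X_i).$$
An estimator $\hat v$ of $v$ defines an estimator of $m$ by
$$\hat m(x)=\hat v_a/\hat\omega_a\ \text{ clipped to }[-1,1],\qquad x\in F_a,\tag{4}$$
with the value $0$ if $\hat\omega_a=0$. The simplest choice is $\hat v_\infty=n^{-1}\sum_{i\le n}Z_ie(X_i)$.

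When $N\ge2n$, take three disjoint blocks of $N_0=\lfloor N/6\rfloor$ units outside the validation sample. Let $\mathcal B_j$ be the partition of $[0,1]^q$ into $k_j=2^{jq}$ dyadic cubes. For $i\le n$, let $\hat e_{j,i}$ be the average of $e(X_{i'})$ over the units $i'$ of the first block whose surrogate lies in the same cube of $\mathcal B_j$ as $\tilde Y_i$. If there is no such unit, let $\hat e_{j,i}=e(X_i)$. The *matching estimator* at level $j$ is
$$\hat v_j=\frac1n\sum_{i\le n}Z_i\,\hat e_{j,i}.\tag{5}$$

Fine levels have small bias and large variance. A single level is enough for pointwise estimation. For prediction, we use the fact that the bias removed at a fine level lies mostly in a few directions of $\mathbb R^M$, which can be learned without responses. From the second and third blocks, Lemma 2 below constructs subspaces $E_j\subset\mathbb R^M$ that capture these directions.

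Given levels $I<L\le J$, let $\Pi_j$ be the orthogonal projection onto $E_j+\dots+E_J$ for $I<j\le J$. Set $\Pi_I=\mathrm{Id}$ and $\Pi_{J+1}=0$. The *spectral estimator* is
$$\hat v_{\rm sp}=\sum_{l=I}^{L}(\Pi_l-\Pi_{l+1})\hat v_l+\Pi_{L+1}\hat v_\infty .\tag{6}$$
Its tuning is specified in (13) and (14).

## 3. Some minimax properties

Fix $\beta,\gamma\in(0,1]$, $p>0$, an integer $q\ge1$ and a Borel probability measure $\mu$ on $\mathcal F$. Balls are open. Our assumptions are as follows.

**(A1)** $C_\mu^{-1}h^p\le\mu(B(x,h))\le C_\mu h^p$ for all $x\in\mathcal F$ and $0<h\le1$.

**(A2)** $(X,\tilde Y)$ has a density with values in $[1/2,2]$ with respect to the product of $\mu$ and Lebesgue measure on $[0,1]^q$.

**(A3)** Condition (1) holds, and $|g(s)-g(s')|\le\|s-s'\|_\infty^\gamma$ for all $s,s'$.

**(A4)** $|m(x)-m(x')|\le d(x,x')^\beta$ for all $x,x'$.

Let $\mathcal P$ be the set of laws of $(X,\tilde Y,Y)$ satisfying (A2)–(A4). The design density is unknown and need not be smooth. The letters $c,C$ denote positive constants that depend only on $p,q,\beta,\gamma,C_\mu$, and $\asymp$ means equality up to such constants.

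**Definition 1.** *The minimax prediction error and the minimax error at $x_0\in\mathcal F$ are given by*
$$R_{\rm pred}^2=\inf_{\hat m}\sup_{\mathcal P}\mathbb E\int(\hat m-m)^2d\mu,\qquad R_{\rm pt}^2=\inf_{\hat m}\sup_{\mathcal P}\mathbb E\big(\hat m(x_0)-m(x_0)\big)^2 .$$

**Theorem 1.** *Under (A1), $R_{\rm pred}\asymp\varepsilon_{\rm pred}$ for all $1\le n\le N$.*

**Theorem 2.** *Assume (A1).*

*(a) For all $1\le n\le N$ and $x_0\in\mathcal F$, we have $R_{\rm pt}\asymp\varepsilon_{\rm pt}$. One estimator attains this order at all points, and every estimator satisfies*
$$\sup_{\mathcal P}P\big(|\hat m(x_0)-m(x_0)|\ge c\,\varepsilon_{\rm pt}\big)\ge1/8 .$$

*(b) For $C\le n\le N$, there is an estimator with*
$$\sup_{\mathcal P}P\Big(\sup_{x\in\mathcal F}|\hat m(x)-m(x)|>C\varepsilon_{\rm pt}\log n\Big)\le n^{-2}.$$

Part (b) gives uniform almost complete convergence at the rate $\varepsilon_{\rm pt}\log n$. By part (a), this is minimax up to the logarithm.

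**Corollary 1.** *Assume (A1).*

*(a) As $n\to\infty$, $R_{\rm pred}=O(n^{-1/2})$ if and only if $n^{\max(2+D,\,Q)/2}=O(N)$. Likewise, $R_{\rm pt}=O(n^{-1/2})$ if and only if $n^{(D+\max(2,\,Q))/2}=O(N)$.*

*(b) If the Hölder condition on $g$ is deleted from (A3), then both minimax errors are of order $n^{-1/(2+D)}$, for every finite $N\ge n$.*

Part (a) follows by comparing each term of (2) and (3) with $n^{-1/2}$. Part (b) is proved at the end of Section 5.

**Remark 1.** Write $m^{\tilde y}(x)=\mathbb E[Z\mid X=x,\tilde Y=\tilde y]$ and $K_i(x)=K(d(x,X_i)/h)$, where the kernel $K$ is positive on $[0,1)$. Hypothesis (H2) of [2] requires
$$|m^{\tilde y}(x_1)K_i(x_1)-m^{\tilde y}(x_2)K_i(x_2)|\le C|K_i(x_1)-K_i(x_2)|.$$
This holds under (1). Conversely, suppose that it holds for all $x_1,x_2$ and all positions of $X_i$ in a convex subset of a normed space. If $d(x_1,x_2)<2h$, placing $X_i$ at the midpoint gives $m^{\tilde y}(x_1)=m^{\tilde y}(x_2)$. Hence $m^{\tilde y}$ is constant on that set, which is (1). No smoothness in $\tilde y$ is assumed in [2]. Corollary 1(b) shows that, in our model, the surrogates cannot improve the minimax order without it.

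## 4. Numerical examples

The values below are computed from (2) and (3). We take $N\asymp n^t$ and $D=2$, as for a Lipschitz regression on a two-parameter family of curves.

First let $Q=4$, for instance four surrogates with a Lipschitz link. For $1\le t\le2$, the prediction rate is $N^{-1/4}$, as if all responses had been observed. The pointwise rate is $(nN)^{-1/8}$. At $t=2$, the whole function is estimated in mean square at the rate $n^{-1/2}$, while the minimax rate at each point is $n^{-3/8}$.

Next let $Q=10$. This covers ten surrogates with a Lipschitz link, and also a scalar surrogate with $\gamma=1/10$.

**Table 1.** Exponents of $1/n$ in the minimax errors for $D=2$, $Q=10$. The validation sample alone gives $1/4$.

| Range of $t$ | Prediction | Pointwise |
|---|---|---|
| $[1,\,3/2]$ | $1/4$ | $1/4$ |
| $[3/2,\,15/7]$ | $t/6$ | $1/4$ |
| $[15/7,\,5/2]$ | $1/4+t/20$ | $1/4$ |
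| $[5/2,\,5]$ | $1/4+t/20$ | $(1+t)/14$ |
| $[5,\,6]$ | $1/2$ | $(1+t)/14$ |
| $[6,\,\infty)$ | $1/2$ | $1/2$ |

For $3/2<t\le5/2$, the surrogates improve prediction by a power of $n$, although they leave the pointwise and uniform exponents unchanged.

The estimators use the values of $\beta$ and $\gamma$, and one step of Lemma 2 uses a net of exponential size. We make no claim about adaptation or computational efficiency.

## 5. Proof of Theorems 1 and 2

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We use the Hoeffding, Bernstein and Efron–Stein inequalities in their standard forms [15].

### 5.1. Upper bounds

Let $\varepsilon$ be the rate to be attained. We may assume that it is below a small constant, since otherwise $\hat m=0$ suffices. Each $F_a$ contains a ball of radius $\varepsilon^{1/\beta}/2$ and lies in a ball of radius $\varepsilon^{1/\beta}$. Since $\varepsilon\ge N^{-1/(2+D)}$,
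$$M\asymp\varepsilon^{-D},\qquad\mu(F_a)\asymp1/M,\qquad M/N\le C\varepsilon^2 .$$
Put $\pi(s)=\mathbb E[e(X)\mid\tilde Y=s]$. For a bounded function $\Delta$, put $\mathcal A\Delta=\mathbb E[\Delta(\tilde Y)e(X)]$. Then $v=\mathcal Ag$ by (1). By (A2), for every unit vector $u$,
$$\mathbb E[\langle u,e(X)\rangle^2\mid\tilde Y]\le C,\qquad\|\pi(\tilde Y)\|\le C,\qquad\|\mathcal A\Delta\|\le C\|\Delta\|_\infty .\tag{7}$$

Let $\omega=\mathbb Ee(X)$. Then $\omega_a\asymp M^{-1/2}$, $\operatorname{Var}\hat\omega_a\le C/N$, and $|v_a/\omega_a-m|\le2\varepsilon$ on $F_a$. Treating the cases $\hat\omega_a\ge\omega_a/2$ and $\hat\omega_a<\omega_a/2$ separately gives
$$|\hat m(x)-v_a/\omega_a|\le C\sqrt M\big(|\hat v_a-v_a|+|\hat\omega_a-\omega_a|\big),\qquad x\in F_a.$$
Consequently
$$\mathbb E(\hat m(x)-m(x))^2\le C\varepsilon^2+CM\,\mathbb E(\hat v_a-v_a)^2,\qquad \mathbb E\int(\hat m-m)^2d\mu\le C\varepsilon^2+C\,\mathbb E\|\hat v-v\|^2 .\tag{8}$$

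The estimator $\hat v_\infty$ is unbiased and has variance at most $C/n$ in every unit direction. It therefore suffices when $M/n\le C\varepsilon^2$. This covers the cases $\varepsilon=n^{-1/(2+D)}$ and $N<2n$. From now on, $N\ge2n$ and $\varepsilon$ equals the inner maximum in (2) or (3).

For $s\in B\in\mathcal B_j$, let
$$P_B=P(\tilde Y\in B),\qquad g_j(s)=\mathbb E[g(\tilde Y)\mid\tilde Y\in B],\qquad\rho_j(s)=(1-P_B)^{N_0}.$$
Then $\|g-g_j\|_\infty\le k_j^{-1/Q}$ and $0\le\rho_j\le e^{-N_0/(2k_j)}$.

**Lemma 1.** *For every $j\ge0$ and every unit vector $u$,*
$$v-\mathbb E\hat v_j=\mathcal A[(1-\rho_j)(g-g_j)],\qquad \operatorname{Var}\langle u,\hat v_j\rangle\le\frac{\mathbb E\langle u,\pi(\tilde Y)\rangle^2}{n}+\frac CN+\frac{Ck_j}{nN}.$$

**Proof.** Write $k=k_j$ and $U=\langle u,e(X)\rangle$. Let $\nu_B$ be the number of units of the first block in the cube $B$, and let $\bar U_B$ be the average of their values of $U$. Since $\nu_B$ is binomial, $\mathbb E(1+\nu_B)^{-1}\le1/(N_0P_B)\le Ck/N$. Given the cube labels of the block, the $\bar U_B$ are independent, with means $\mathbb E[U\mid\tilde Y\in B]$ and variances at most $C/\nu_B$.

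Given the whole block, $\langle u,\hat v_j\rangle$ is an average of $n$ i.i.d. terms. Their second moment is at most
$$\sum_BP_B\big(\bar U_B^2\mathbf 1_{\nu_B>0}+C\mathbf 1_{\nu_B=0}\big).$$
By Jensen's inequality, this has expectation at most $\mathbb E\langle u,\pi(\tilde Y)\rangle^2+Ck/N$. The conditional mean of the terms is
$$T=\sum_B\Big(\mathbf 1_{\nu_B>0}\,\bar U_B\,\mathbb E[(g\mathbf 1_B)(\tilde Y)]+\mathbf 1_{\nu_B=0}\,\mathbb E[U(g\mathbf 1_B)(\tilde Y)]\Big).$$

Given only the cube labels, $T$ has variance at most $C\sum_BP_B^2/(1+\nu_B)$, whose expectation is at most $C/N$. Its mean given the labels is
$$\langle u,v\rangle-\sum_B\mathbf 1_{\nu_B>0}\,c_B,\qquad c_B=\mathbb E\big[U\,((g-g_j)\mathbf 1_B)(\tilde Y)\big],\qquad|c_B|\le C/k .$$
Taking expectations gives the bias formula. Deleting one unit changes the last sum by at most $C/k$, and changes it only if that unit is alone in its cube. By the Efron–Stein inequality, the variance of this sum is at most $CN_0k^{-2}e^{-(N_0-1)/(2k)}\le C/N$. Adding the three variance contributions completes the proof. ∎

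**Upper bounds in Theorem 2.** Take $\varepsilon=\varepsilon_{\rm pt}$ and use $\hat v_j$ with $k_j\asymp\varepsilon^{-Q}$. By (A2), each coordinate of $\pi$ is at most $CM^{-1/2}$. Lemma 1 and (8) bound the mean squared error at every point by
$$C\Big(\varepsilon^2+k_j^{-2/Q}+\frac1n+\frac MN+\frac{Mk_j}{nN}\Big)\le C\varepsilon^2 .$$

For (b), split the validation sample and its complement into an odd number $G\asymp\log n$ of equal groups, discarding remainders. Apply the estimator of (a) to each group, with a common partition, and take the median in each cell. The rate (3) for one group is at most $2G\varepsilon_{\rm pt}$, and there are at most $Cn^{D/2}$ cells. By the Chebyshev and Hoeffding inequalities, the error of the median at the centre of a given cell exceeds $CG\varepsilon_{\rm pt}$ with probability at most $e^{-G/8}$. If $G/\log n$ is large enough, a union bound and (A4) give (b). ∎

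The next lemma learns the directions needed at level $j$. It allows far more cubes than observations.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $k=k_j$, let $M\le N_0$, and suppose that*
$$\tau\ge\begin{cases}C_1(\log N)^2\,(M+\sqrt{Mk})/N,&k\le N_0,\\ C_1\sqrt{Mk}/N,&k>N_0.\end{cases}\tag{9}$$
*From the second and third blocks one can construct a subspace $E\subset\mathbb R^M$ with $\dim E\le C/\tau$ such that, with probability at least $1-C(N^{-1}+e^{-M})$,*
$$\operatorname{dist}(\mathcal A\Delta,E)\le\sqrt{3\tau}\,\|\Delta\|_\infty\quad\text{for all }\Delta\text{ constant on the cubes of }\mathcal B_j .\tag{10}$$

**Proof.** Put $f(s)=\sqrt k\,(\mathbf 1_B(s))_{B\in\mathcal B_j}$, $A=\mathbb E[e(X)f(\tilde Y)^\top]$ and $\Sigma=AA^\top$. The entries of $A$ lie in $[0,C/\sqrt{Mk}]$, so $\operatorname{tr}\Sigma\le C_0$ for a constant $C_0$. We shall construct a symmetric matrix $\hat\Sigma$ such that, with the stated probability,
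$$|u^\top(\hat\Sigma-\Sigma)u|\le\tfrac12(u^\top\Sigma u+\tau)\quad\text{for all unit vectors }u.\tag{11}$$

Let $E$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $\tau$. If this dimension exceeds $3C_0/\tau$, set $E=\{0\}$ instead. Under (11), each such unit eigenvector satisfies $u^\top\Sigma u>\tau/3$, so the replacement does not occur. Also, each unit vector $u\perp E$ satisfies $\|A^\top u\|^2=u^\top\Sigma u\le3\tau$. A function $\Delta$ as in (10) has the form $\langle z,f\rangle$ with $\|z\|\le\|\Delta\|_\infty$, and $\mathcal A\Delta=Az$. Thus (11) implies (10).

*Case $k\le N_0$.* Let $\hat A$ and $\hat A'$ be the averages of $e(X_i)f(\tilde Y_i)^\top$ over the two blocks, and let $\hat\Sigma$ be the symmetric part of $\hat A'\hat A^\top$.

We use the matrix Bernstein inequality [16, Theorem 1.6]. It states that independent centred $d_1\times d_2$ matrices with $\|W_i\|\le R$, $\|\sum\mathbb EW_iW_i^\top\|\le\sigma^2$ and $\|\sum\mathbb EW_i^\top W_i\|\le\sigma^2$ satisfy
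$$P\Big(\Big\|\sum W_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$
Let $H$ be a fixed $k\times r$ matrix with $r\le N_0$ and $\|H\|=1$, and take $W_i=N_0^{-1}(e(X_i)f(\tilde Y_i)^\top-A)H$. We may take $R=2\sqrt{Mk}/N_0\le C\sqrt{M/N}$. By (7) and $\mathbb Eff^\top\preceq2\,\mathrm{Id}$,
$$\mathbb E\big[\|H^\top f\|^2ee^\top\big]\preceq Cr\,\mathrm{Id},\qquad\mathbb E\big[\|e\|^2H^\top ff^\top H\big]\preceq2M\,\mathrm{Id},$$
so we may take $\sigma^2=C(M+r)/N$. By homogeneity, for any fixed $k\times r$ matrix $H$, with probability at least $1-1/N$,
$$\|(\hat A-A)H\|\le C\log N\,\sqrt{(M+r)/N}\,\|H\|.\tag{12}$$

Put $\Gamma=(\Sigma+\tau\,\mathrm{Id})^{-1/2}$, so that $\|\Gamma\|\le\tau^{-1/2}$ and $\|A^\top\Gamma\|\le1$. Apply (12) with $H=A^\top\Gamma$ and with $H=\mathrm{Id}$. Then apply it to $\hat A'$, conditionally on $\hat A$, with $H=\hat A^\top\Gamma$. Since $\hat A'\hat A^\top-\Sigma=A(\hat A-A)^\top+(\hat A'-A)\hat A^\top$, we obtain
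$$\|\Gamma(\hat\Sigma-\Sigma)\Gamma\|\le C\log N\sqrt{\frac M{N\tau}}\Big(1+\log N\sqrt{\frac{M+k}{N\tau}}\Big)\le\frac12$$
when $C_1$ is large. This is (11).

*Case $k>N_0$.* Put $\nu=N_0/2$. Retain from each of the two blocks an independent Poisson number of units, with mean $\nu$. The blocks are large enough except with probability $C/N$, so we may analyse the construction as if they were infinite. Let $\sigma_B$ and $\sigma'_B$ be the sums of $e(X_i)$ over the retained units in the cube $B$. All these vectors are independent.

For a unit vector $u$, put $W_B=\langle u,\sigma_B\rangle\langle u,\sigma_B'\rangle$. We have $\mathbb E\langle u,\sigma_B\rangle=\nu k^{-1/2}(A^\top u)_B$, and (7) gives $\mathbb E\langle u,\sigma_B\rangle^2\le C(\nu/k+\nu^2/k^2)\le C\nu/k$. Therefore
$$\frac k{\nu^2}\sum_B\mathbb EW_B=u^\top\Sigma u,\qquad\mathbb EW_B^2\le C_2\frac{\nu^2}{k^2}$$
for a constant $C_2$.

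Let $T(u)$ be $k/\nu^2$ times the sum of the $W_B$, each clipped to $[-16C_2/\tau,16C_2/\tau]$. Its bias is at most $\tau/16$, its variance is at most $C_2k/\nu^2$, and its summands are bounded by $16C_2k/(\tau\nu^2)$. Bernstein's inequality gives
$$P\big(|T(u)-u^\top\Sigma u|>\tau/8\big)\le2e^{-c\tau^2N^2/k}\le2e^{-cC_1^2M}.$$

Take a $1/4$-net $\mathcal U$ of the unit sphere with at most $9^M$ points. Let $\hat\Sigma$ be a symmetric matrix minimizing $\max_{\mathcal U}|T(u)-u^\top\hat\Sigma u|$. For large $C_1$, with probability at least $1-2e^{-M}$,
$$\|\hat\Sigma-\Sigma\|\le2\max_{\mathcal U}|u^\top(\hat\Sigma-\Sigma)u|\le\tau/2 ,$$
which implies (11). ∎

Averaging the final estimator over the auxiliary Poisson variables removes the randomization and does not increase the risk.

**Upper bound in Theorem 1.** Take $\varepsilon=\varepsilon_{\rm pred}$. By the reductions above,
$$n\ge\varepsilon^{-2},\qquad N\ge\varepsilon^{-2-D},\qquad nN^{2/Q}\ge\varepsilon^{-4},\qquad N^2\ge\varepsilon^{-D-Q}.$$
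If $\varepsilon\ge\varepsilon_{\rm pt}$, it suffices to integrate the bound of Theorem 2(a). Otherwise $\varepsilon^{-4-D}\le nN<\varepsilon^{-2-D-Q}$. In that case $Q>2$ and $\log N\le C\log(1/\varepsilon)$.

*Tuning.* Define
$$I=\max\{j:k_j\le\varepsilon^{-1}\},\qquad J=\min\{j:k_j\ge\varepsilon^{-Q}\},\qquad L=\max\{j\le J:k_j\le N_0\}.\tag{13}$$
For small $\varepsilon$, we have $I<L\le J$ and $M\le N_0$. Fix
$$0<\eta<\min\{2/Q^2,\ 1-2/Q,\ D/(2Q)\},$$
and require also $\eta<1/2-2/Q$ when $Q>4$. For $I<j\le J$, put
$$w_j^2=\Big(\frac{k_j}{k_J}\Big)^\eta+\min\Big(\frac{k_j}{k_L},\frac{k_L}{k_j}\Big)^\eta,\qquad\tau_j=\Lambda w_j^2\Big(\frac{k_j}{k_J}\Big)^{2/Q},\tag{14}$$
where $\Lambda$ is a large constant. Note that $\sum_jw_j\le C$. Let $E_j$ be the subspace of Lemma 2 at level $j$ with $\tau=\tau_j$.

*Verification of (9).* Put $\vartheta=2/Q+\eta$, $y_j=(k_j/k_J)^\vartheta$ and $z_j=\sqrt{Mk_j}/N$. Then $\tau_j\ge\Lambda y_j$. Since $k_j>1/\varepsilon$, we have $y_j\ge c\varepsilon^{(Q-1)\vartheta}$, where $(Q-1)\vartheta<2$. Hence $M/N\le C\varepsilon^cy_j$.

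If $Q\le4$, then
$$z_j\le C\varepsilon^{2+D/2}k_j^{1/2}\le C\varepsilon^{D/2}(k_j/k_J)^{2/Q}\le C\varepsilon^{D/2-Q\eta}y_j .$$
If $Q>4$, then $N^2\ge\varepsilon^{-D-Q}$ gives $z_j^2\le Ck_j/k_J$. Thus $z_j\le Cy_jz_j^{1-2\vartheta}$, with $1-2\vartheta>0$. Here $z_j\le C$ always, and $z_j\le C\varepsilon$ when $k_j\le N_0$.

Positive powers of $\varepsilon$ absorb $(\log N)^2$. So (9) holds at every level when $\Lambda$ is large and $\varepsilon$ is small.

*Variance.* Condition on the subspaces, which are independent of all the $\hat v_l$. Since $\eta<2/Q$, summing a geometric series gives
$$\operatorname{rank}\Pi_l\le C\sum_{j=l}^J\tau_j^{-1}\le C\varepsilon^{-2}k_l^{-2/Q}(k_L/k_l)^\eta,\qquad I<l\le L+1 .$$
The projections in (6) have mutually orthogonal ranges and sum to the identity. Sum the variance bounds over an orthonormal basis adapted to these ranges. The total conditional variance of $\hat v_{\rm sp}$ is at most
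$$C\Big(\frac{\mathbb E\|\pi(\tilde Y)\|^2}n+\frac MN+\frac{Mk_I}{nN}+\sum_{l=I+1}^L\frac{k_l\operatorname{rank}\Pi_l}{nN}+\frac{\operatorname{rank}\Pi_{L+1}}n\Big).$$
The first three terms are at most $C\varepsilon^2$, because $k_I\le n$. Since $\eta<1-2/Q$ and $k_L\le N$, the sum over $l$ is at most $C\varepsilon^{-2}N^{-2/Q}/n\le C\varepsilon^2$. The last term vanishes if $L=J$. If $L<J$, then $k_{L+1}>N_0$, and it obeys the same bound.

*Bias.* Put $\Delta_j=g_j-g_{j-1}$ for $I<j\le J$, and put $\Delta_{J+1}=g-g_J$ and $w_{J+1}=1$. We have $\|\Delta_j\|_\infty\le2k_j^{-1/Q}$. Suppose that (10) holds at all levels. Let $\rho$ be constant on the cubes of $\mathcal B_l$, where $I\le l<j\le J+1$. Then
$$\|(\mathrm{Id}-\Pi_j)\mathcal A[\rho\Delta_j]\|\le C\|\rho\|_\infty w_j\varepsilon .\tag{15}$$
For $j\le J$ this follows from (10) and (14), and for $j=J+1$ it follows from (7).

By Lemma 1 and $g-g_l=\sum_{j>l}\Delta_j$, the difference between $v$ and the conditional mean of $\hat v_{\rm sp}$ is
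$$\sum_{j=I+1}^{J+1}\big(\mathrm{Id}-\Pi_{\min(j,L+1)}\big)\mathcal A\Delta_j-\sum_{l=I}^L\sum_{j=l+1}^{J+1}(\Pi_l-\Pi_{l+1})\mathcal A[\rho_l\Delta_j].$$
In each term, the projection annihilates the range of $\Pi_j$. By (15), the norm of this expression is at most
$$C\varepsilon\Big(\sum_jw_j\Big)\Big(1+\sum_{l\le L}e^{-N_0/(2k_l)}\Big)\le C\varepsilon .$$

Finally, (10) fails at some level with probability at most $CJ(N^{-1}+e^{-M})\le C\varepsilon^2$. On that event, the conditional bias is at most $C\sum_lk_l^{-1/Q}\le C$. Thus $\mathbb E\|\hat v_{\rm sp}-v\|^2\le C\varepsilon^2$, and (8) concludes the proof. ∎

### 5.2. Lower bounds

All the bounds use one family of laws. Fix integers $r\ge1$ and $k=k_j$, and put $h=\frac12(C_\mu r)^{-1/p}$. By (A1), a maximal $2h$-separated set containing $x_0$ has at least $r$ points. Call them $x_1=x_0,x_2,\dots,x_r$. The functions $\zeta_a(x)=(1-d(x,x_a)/h)_+$ are positive on disjoint sets, and
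$$\mu(\zeta_a>0)\le C/r,\qquad\int\zeta_a^2\,d\mu\ge c/r .$$
For $B\in\mathcal B_j$, let $\psi_B$ be the function $\prod_{i\le q}\sin(2\pi s_i)$, rescaled to $B$ and extended by zero. Then $\int\psi_B=0$ and $\int\psi_B^2=\kappa/k$, where $\kappa=2^{-q}$.

Take $\xi_{aB},\lambda_B\in[-1,1]$ and $0<b\le1/2$. Let the design density and the link be
$$1+\frac12\sum_{a,B}\xi_{aB}\zeta_a(x)\psi_B(s),\qquad g=b\sum_B\lambda_B\psi_B .\tag{16}$$
Let $Z\in\{-1,1\}$ have conditional mean $g(\tilde Y)$, and let $Y$ be a fixed preimage of $Z$ under $\varphi$. Then
$$m=\sum_am_a\zeta_a,\qquad m_a=\frac{\kappa b}{2k}\sum_B\lambda_B\xi_{aB}.$$
The Lipschitz constants of $\zeta_a$ and $\psi_B$ are at most $1/h$ and $C2^j$. Hence, for a small constant $c_0\le1/2$, this law belongs to $\mathcal P$ provided that
$$b\le c_0k^{-1/Q},\qquad\max_a|m_a|\le c_0r^{-1/D}.\tag{17}$$

We call the $X_i$, together with the cubes containing the $\tilde Y_i$, the *coarse data*. Under every law (16), the $X_i$ have law $\mu$ and the cubes are uniform and independent of them.

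For densities $P,P'$, write $\mathsf H^2=\int(\sqrt P-\sqrt{P'})^2$ and $\mathsf V=\int(P-P')^2/(P+P')$. We use the elementary facts that $\mathrm{TV}\le\mathsf H$, that $\mathsf H^2\le\mathsf V\le2\mathsf H^2$, and that $\mathsf H^2$ is subadditive over products. The next lemma is a form of Assouad's argument [17].

**Lemma 3.** *Let the parameters in (16) depend on a uniform vector $\theta\in\{-1,1\}^r$ and on independent auxiliary variables. Let $\mathbb P_\theta$ be the law of the data given $\theta$. Suppose that, for every $a$:*

*(i) with probability at least $7/8$, the law belongs to $\mathcal P$ and $\theta_am_a\ge\delta$;*

*(ii) $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ only at $a$.*

*Then $R_{\rm pred}\ge c\delta$. If (i) and (ii) hold just for $a=1$, then every estimator satisfies $\sup_{\mathcal P}P(|\hat m(x_0)-m(x_0)|\ge\delta)\ge1/8$.*

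**Proof.** By (ii), any guess of $\theta_a$ is wrong with probability at least $1/4$. So, with probability at least $1/8$, the guess is wrong and the event in (i) occurs. Take as the guess the sign of $\int\hat m\zeta_a\,d\mu$. On the event just described, the Cauchy–Schwarz inequality gives
$$\int_{\zeta_a>0}(\hat m-m)^2d\mu\ge\delta^2\int\zeta_a^2\,d\mu\ge c\delta^2/r.$$
Summing over $a$ proves the first claim. For the second, guess $\theta_1$ by the sign of $\hat m(x_0)$. ∎

**Lemma 4.** *Fix $a$, and fix all $\xi_{a'B}$ with $a'\ne a$. Let the $\xi_{aB}$ be independent uniform signs, and suppose that*
$$b\lambda_B=\alpha_B+\theta_a\xi_{aB}\delta_B,$$
*where $\alpha_B,\delta_B$ are fixed and $|\delta_B|\le\delta$. Then the laws $\mathbb P_\pm$ of the data for $\theta_a=\pm1$ satisfy*
$$\mathsf H^2(\mathbb P_+,\mathbb P_-)\le C\,\frac{n\delta^2}r\Big(1+\frac Nk\Big).$$

**Proof.** The design $(X_i,\tilde Y_i)_{i\le N}$ has the same law under both hypotheses. Given the design, the signs $\xi_{aB}$ are independent, and their means $\bar\xi_B$ do not depend on $\theta_a$. The responses in distinct cubes are then independent as well.

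Let $n_B$ be the number of validation units in $B$. Let $F_B^\pm$ be the conditional law of their responses when the link on $B$ is $(\alpha_B\pm\delta_B)\psi_B$. Given the design, these responses have law
$$\tfrac12(1+\theta_a\bar\xi_B)F_B^++\tfrac12(1-\theta_a\bar\xi_B)F_B^- .$$
The two mixtures have difference $\bar\xi_B(F_B^+-F_B^-)$ and sum $F_B^++F_B^-$. As all response means lie in $[-1/2,1/2]$, their squared Hellinger distance is at most
$$\bar\xi_B^2\,\mathsf V(F_B^+,F_B^-)\le C\bar\xi_B^2\,n_B\delta^2.$$

Now condition only on the coarse data. Let $G_B^\pm$ be the joint density of the surrogates in $B$ when $\xi_{aB}=\pm1$. Let $N_{aB}$ be the number of units in $B$ with $\zeta_a(X_i)>0$. The product densities $G_B^\pm$ differ in only $N_{aB}$ factors, and $\bar\xi_B=(G_B^+-G_B^-)/(G_B^++G_B^-)$. Hence
$$\mathbb E[\bar\xi_B^2\mid\text{coarse data}]=\tfrac12\mathsf V(G_B^+,G_B^-)\le2N_{aB}.$$
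It follows that $\mathsf H^2(\mathbb P_+,\mathbb P_-)\le C\delta^2\,\mathbb E\sum_Bn_BN_{aB}$. This sum counts the pairs $i\le n$, $i'\le N$ that share a cube and have $\zeta_a(X_{i'})>0$. Separating $i=i'$ from $i\ne i'$ bounds its expectation by $Cn(1+N/k)/r$. ∎

**Lower bounds in Theorems 1 and 2.** It suffices to prove a lower bound of order $\min\{n^{-1/(2+D)},T\}$ for each term $T$ of the inner maxima in (2) and (3). Below, $c_*$ is a sufficiently small constant, chosen last.

*The term $n^{-1/2}$, for both errors.* Take $r=k=1$, $\xi_{1B}=1$, $\lambda_B=\theta_1$ and $b=c_*n^{-1/2}$. Then (17) holds and $\theta_1m_1=\kappa b/2$. Only the conditional law of the responses depends on $\theta_1$, so $\mathsf H^2\le Cnb^2=Cc_*^2$. Lemma 3 applies.

*The term $N^{-1/(2+D)}$, for both errors.* Let $\varepsilon=N^{-1/(2+D)}$. Take $r=\lceil\varepsilon^{-D}\rceil$, $k=1$, $\lambda_B=1$, $b=c_0$ and $\xi_{aB}=c_*\varepsilon\theta_a$. Then (17) holds and $\theta_am_a\asymp c_*\varepsilon$. Flipping $\theta_a$ changes only the design density, by at most $c_*\varepsilon$ on a set of measure at most $C/r$. So $\mathsf H^2\le Cc_*^2N\varepsilon^2/r\le Cc_*^2$, and Lemma 3 applies.

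*The term $(nN)^{-1/(2+D+Q)}$, for the pointwise error.* Let
$$\varepsilon=\min\{n^{-1/(2+D)},(nN)^{-1/(2+D+Q)}\}.$$
Take $r=\lceil\varepsilon^{-D}\rceil$, $k\asymp\varepsilon^{-Q}$ and $b=c_*\varepsilon$. Let the $\xi_{1B}$ be independent uniform signs, let $\xi_{aB}=0$ for $a>1$, and let $\lambda_B=\theta_1\xi_{1B}$. Then (17) holds and $\theta_1m_1=\kappa b/2$. By Lemma 4,
$$\mathsf H^2\le Cc_*^2\big(n\varepsilon^{2+D}+nN\varepsilon^{2+D+Q}\big)\le Cc_*^2 .$$
Lemma 3 completes the proof of Theorem 2.

*The term $n^{-1/4}N^{-1/(2Q)}$, for prediction.* Let
$$\varepsilon=\min\{n^{-1/(2+D)},\,n^{-1/4}N^{-1/(2Q)}\}.$$
In view of the bound $cn^{-1/2}$ already proved, we may assume that $\varepsilon\ge n^{-1/2}$ and that $n$ is large. Take $r=\lceil n\varepsilon^2\rceil$, so that $r\le2n\varepsilon^2\le2\varepsilon^{-D}$. Let $k$ be the smallest $k_j\ge N$, and put
$$b=c_*\varepsilon\sqrt r\le\sqrt2\,c_*\varepsilon^2\sqrt n\le Cc_*k^{-1/Q}.$$
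Let all the $\xi_{aB}$ be independent uniform signs, and set
$$\lambda_B=\sin\Big(r^{-1/2}\sum_{a\le r}\theta_a\xi_{aB}\Big).$$
The design then carries no information about $\theta$, while the link is slightly correlated with each row of $\xi$. Indeed, with $S_{aB}=r^{-1/2}\sum_{a'\ne a}\theta_{a'}\xi_{a'B}$,
$$\lambda_B=\cos(r^{-1/2})\sin S_{aB}+\theta_a\xi_{aB}\sin(r^{-1/2})\cos S_{aB}.\tag{18}$$
Therefore
$$\mathbb E[\lambda_B\xi_{aB}\mid\theta]=\theta_a\chi_r,\qquad\chi_r=\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\asymp r^{-1/2}.$$

Given $\theta$, the products $\lambda_B\xi_{aB}$ are independent over $B$. By Hoeffding's inequality, all $r$ averages $k^{-1}\sum_B\lambda_B\xi_{aB}$ are within $\chi_r/2$ of their means, except with probability
$$2re^{-ck/r}\le4\varepsilon^{-D}e^{-c/\varepsilon^2}\le1/8.$$
Outside the exceptional event, $\theta_am_a\asymp c_*\varepsilon$ for all $a$, and (17) holds. This is condition (i) of Lemma 3.

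For condition (ii), fix all $\xi_{a'B}$ with $a'\ne a$. By (18), Lemma 4 applies with $\delta=b/\sqrt r=c_*\varepsilon$. It gives $\mathsf H^2\le Cc_*^2n\varepsilon^2/r\le Cc_*^2$. Averaging over the fixed signs preserves the resulting bound on total variation. Hence $R_{\rm pred}\ge c\varepsilon$.

*The term $N^{-2/(D+Q)}$, for prediction.* Let
$$\varepsilon=\min\{n^{-1/(2+D)},N^{-2/(D+Q)}\}.$$
Take $r=\lceil\varepsilon^{-D}\rceil$ and $b=c_*\varepsilon$. Let $k$ be the smallest $k_j\ge K\varepsilon^{-Q}$, where $K$ is a large constant. Let the $\lambda_B$ be independent uniform signs, and let $\xi_{aB}=\theta_a\lambda_B$. Then (17) holds and $\theta_am_a=\kappa b/2$.

Fix $a$. The probability that some unit with $\zeta_a(X_i)>0$ shares its cube with another unit is at most $CN^2/(rk)\le C/K$. Condition on coarse data for which this does not occur. Distinct cubes are then independent, and $\theta_a$ affects only the cubes that contain a single unit with $\zeta_a(X_i)>0$.

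The surrogate of such a unit is uniform on its cube, whatever the value of $\theta_a$. If it is a validation unit, then $(\tilde Y_i,Z_i)$ has the following density with respect to the uniform law on $B\times\{-1,1\}$:
$$\mathbb E_{\lambda_B}\Big[\big(1+\tfrac12\theta_a\lambda_B\zeta_a(X_i)\psi_B(s)\big)\big(1+zb\lambda_B\psi_B(s)\big)\Big]=1+\tfrac12\theta_a\,bz\,\zeta_a(X_i)\psi_B(s)^2 .$$
Each such validation unit contributes at most $Cb^2$ to $\mathsf H^2$, and their expected number is at most $Cn/r$. Averaging over the coarse data gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le C/K+C\sqrt{nb^2/r}\le C/K+Cc_*\le1/2 .$$
Lemma 3 completes the proof of Theorem 1. ∎

**Proof of Corollary 1(b).** The estimator $\hat v_\infty$ gives both upper bounds without any smoothness of $g$. For the lower bounds, use the last construction with $\varepsilon=n^{-1/(2+D)}$ and any $k_j\ge KN^2$. The first constraint in (17) is no longer needed, and Lemma 3 applies to both errors. ∎

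## References

[1] Pepe M. S. Inference using surrogate outcome data and a validation sample. Biometrika. **79** (2), 355–365 (1992).

[2] Boumahdi M., Ouassou I., Rachdi M. Generalized regression function for surrogate scalar response. Mathematical Modeling and Computing. **10** (3), 625–637 (2023).

[3] Ferraty F., Laksaci A., Tadj A., Vieu P. Rate of uniform consistency for nonparametric estimates with functional variables. Journal of Statistical Planning and Inference. **140** (2), 335–352 (2010).

[4] Prentice R. L. Surrogate endpoints in clinical trials: definition and operational criteria. Statistics in Medicine. **8** (4), 431–440 (1989).

[5] Yamane I., Honda J., Yger F., Sugiyama M. Mediated uncoupled learning: learning functions without direct input-output correspondences. Proceedings of ICML, PMLR **139** (2021).

[6] Xia E., Wainwright M. J. Prediction aided by surrogate training. arXiv:2412.09364 (2024).

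[7] Su J., Zhou Y., Huang J. Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976 (2026).

[8] Athey S., Chetty R., Imbens G. W., Kang H. The surrogate index: combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463 (2019).

[9] Kakade S. M., Foster D. P. Multi-view regression via canonical correlation analysis. Proceedings of COLT, 82–96 (2007).

[10] Florescu L., Perkins W. Spectral thresholds in the bipartite stochastic block model. Proceedings of COLT, PMLR **49** (2016).

[11] Cai C., Li G., Chi Y., Poor H. V., Chen Y. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. Annals of Statistics. **49** (2), 944–967 (2021).

[12] Mendelson S., Zhivotovskiy N. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. Annals of Statistics. **48** (3), 1648–1664 (2020).

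[13] Robins J., Tchetgen Tchetgen E., Li L., van der Vaart A. Semiparametric minimax rates. Electronic Journal of Statistics. **3**, 1305–1321 (2009).

[14] Kennedy E. H., Balakrishnan S., Robins J. M., Wasserman L. Minimax rates for heterogeneous causal effect estimation. Annals of Statistics. **52** (2), 793–816 (2024).

[15] Boucheron S., Lugosi G., Massart P. Concentration Inequalities. Oxford University Press (2013).

[16] Tropp J. A. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics. **12** (4), 389–434 (2012).

[17] Tsybakov A. B. Introduction to Nonparametric Estimation. New York, Springer (2009).
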